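\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm,geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{A Short Proof of the Tracy-Widom Limit\\
in the Goodness-of-fit Test for Latent Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster numbers of a latent block model can be tested with the largest
singular value of the block-wise standardized data matrix. Watanabe and Suzuki
proved that this statistic has a Tracy-Widom limit under the null hypothesis.
The difficulty is to show that estimating the block parameters does not change
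the limit, and their proof does so through eigenvalue rigidity and isotropic
eigenvector delocalization. In this study, we give a short proof of the same
theorem that uses neither. We quote from random matrix theory only the
Tracy-Widom law for pure noise. The rest follows from a bound on the expected
resolvent at a single point, which we prove from four moments. The argument also
extends the test to i.i.d.\ standardized noise under the tail condition of Ding
and Yang, a case that Watanabe and Suzuki left open.
\end{abstract}

\section{Introduction}

A latent block model (LBM) \cite{Govaert2003} describes a relational data matrix
by partitioning its rows and its columns into clusters, so that the mean and the
variance are constant on each block. To choose the numbers of clusters, Watanabe
and Suzuki \cite{WS} proposed to standardize each estimated block and to examine
the operator norm of the resulting matrix $\hat Z$. Their main theorem states
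that, if the hypothesized cluster numbers are correct, this norm has the same
Tracy-Widom limit as the norm of the unobserved noise matrix $Z$.

The limit for $Z$ is known \cite{Pillai2014}, so the task is to pass from $Z$ to
$\hat Z$. The triangle inequality is not sufficient. When both dimensions are of
order $m$, estimating the means perturbs $Z$ by a matrix with norm of order one,
whereas $\op{Z}$ fluctuates on the scale $m^{-1/6}$. The proof in \cite{WS}
expands the leading singular vector of the perturbed matrix in the singular
vectors of $Z$ and splits the expansion at a spectral threshold. It then applies
two deep results: rigidity \cite{Pillai2014}, to count the terms above the
threshold, and isotropic delocalization \cite{Bloemendal2016}, to bound each of
them.

In this study, we remove the expansion, the threshold, and both of these
results. The proof rests on three observations.
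(1) The change in norm is bounded by finitely many products of two overlaps, each
between a leading singular vector and a normalized cluster indicator. Overlaps
of size $o_p(m^{-1/12})$ are therefore enough.
(2) The leading right singular vectors before and after the perturbation are
both approximate eigenvectors of $Z^\top Z$ at the deterministic spectral edge.
One application of the Cauchy-Schwarz inequality bounds their overlaps in terms
of the resolvent at a single point, at distance $\eta$ from the edge.
(3) We may take $\eta$ as large as $m^{-1/8}$. There the textbook leave-one-out
computation works with the trivial bound $1/\eta$ on the resolvent, and the
Marchenko-Pastur equation reduces to a perfect square. This gives overlaps of
size $O_p(m^{-3/32})$, and $3/32>1/12$.

Section \ref{sec:model} gives the setting, and Section \ref{sec:related} compares
the argument with earlier ones. Section \ref{sec:statistic} proves the main
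theorem, using one lemma that is proved in Appendix \ref{sec:resolvent}, and also
treats the alternative hypothesis. Section \ref{sec:discussion} contains
complements that are not needed for the main theorem, and Section
\ref{sec:conclusion} concludes.

\section{Problem setting and statistical model}
\label{sec:model}

Let $A\in\mathbb{R}^{n\times p}$ have independent entries. Row $i$ belongs to a
null (true) cluster $g^{(1)}_i\in\{1,\dots,K\}$, and column $j$ to a null cluster
$g^{(2)}_j\in\{1,\dots,H\}$. The $(k,h)$th null block has size $n_k\times p_h$,
and its entries have mean $B_{kh}$ and standard deviation $S_{kh}>0$. They need
not be identically distributed. The standardized noise is
\[
Z_{ij}=\frac{A_{ij}-B_{kh}}{S_{kh}},\qquad (k,h)=(g^{(1)}_i,g^{(2)}_j).
\]
For given $(K_0,H_0)$, the hypotheses are
\[
\mathrm{(N):}\ (K,H)=(K_0,H_0),\qquad\qquad
\mathrm{(A):}\ K>K_0\ \text{ or }\ H>H_0.
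\]
As in \cite{WS}, these are called the \textit{realizable} and
\textit{unrealizable} cases.

\paragraph{Assumptions.} We work under the conditions of \cite{WS}.
\begin{enumerate}
\item[(i)] For some constant $\vartheta>0$, all entries satisfy
$\Pr(|Z_{ij}|>x)\le\vartheta^{-1}\exp(-x^\vartheta)$ for $x>1$.
\item[(ii)] Both $n$ and $p$ are of order $m\to\infty$, and
$n/p\to\gamma\in(0,\infty)$.
\item[(iii)] $K$ and $H$ are fixed, and $n_{\min}=\min_k n_k$ and
$p_{\min}=\min_h p_h$ are $\Omega_p(m)$.
\item[(iv)] In the realizable case, the clustering algorithm returns the null row
and column partitions with probability tending to one.
\end{enumerate}
Here $X=\Omega_p(c_m)$ means that for every $\epsilon>0$ there is $C>0$ with
$\Pr(X\ge Cc_m)\ge1-\epsilon$ for all large $m$. If the null labels are random,
the conditions on $Z$ are understood conditionally on them. We write $\|\cdot\|$,
$\op{\cdot}$, and $\fro{\cdot}$ for the Euclidean, operator, and Frobenius norms,
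and $\|X\|_{L^r}=(\E|X|^r)^{1/r}$.

\section{Relation to existing works}
\label{sec:related}

\paragraph{Spectral tests for block models.}
Bickel and Sarkar \cite{Bickel2016} proved a result of this type for a symmetric
matrix with one block, using the eigenvalue equation of a rank-one perturbation.
Lei \cite{Lei2016} treated stochastic block models with several blocks, and
Watanabe and Suzuki treated LBMs \cite{WS} and more general bicluster structures
\cite{WS2}. Recently, Hu, Chen, and Zhu \cite{Hu2026} refined the decomposition
of the estimation error, while following Lei's perturbation argument. These
proofs combine isotropic delocalization with a count of the eigenvalues near the
edge, and ours uses neither input. The separation of the error into a low-rank
part and a rescaling (Step 1 below) comes from this line of work. The papers
\cite{Lei2016,WS2,Hu2026} also let the number of blocks grow, which we do not
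consider.

\paragraph{Low-rank perturbations and delocalization.}
For several ensembles, weak low-rank perturbations are known to preserve the edge
fluctuations \cite{BGM2011,Knowles2013,Bloemendal2016}. Controlling eigenvectors
through the resolvent is a standard idea in the theory of local laws
\cite{ESY2009,Bloemendal2014}. Rudelson and Vershynin \cite{RV2015} proved, by a
different method, that delocalization extends to approximate eigenvectors. Step 2
below is an elementary use of these ideas.

\paragraph{Resolvent estimates.}
The leave-one-out method in Appendix \ref{sec:resolvent} is classical
\cite{BS2010}. It was applied to quadratic forms of the resolvent by Bai, Miao,
and Pan \cite{BMP2007}, and with rates by Xia, Qin, and Bai \cite{XQB2013}. Under
(i), our Lemma \ref{lm:resolvent} is a weak form of the isotropic local law
\cite{Bloemendal2014}. Our contribution is the reduction of the theorem to an
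estimate so weak that it can be proved in one page, with no high moments and no
induction on the spectral scale.

\section{Test statistic and its asymptotic behavior}
\label{sec:statistic}

Run the clustering algorithm with $K_0$ row clusters and $H_0$ column clusters.
For each estimated block $\mathcal B$ and each $(i,j)\in\mathcal B$, define
\begin{equation}\label{eq:hatZ}
\hat B_{\mathcal B}=\frac1{|\mathcal B|}\sum_{(i',j')\in\mathcal B}A_{i'j'},\qquad
\hat S_{\mathcal B}^2=\frac1{|\mathcal B|}\sum_{(i',j')\in\mathcal B}
(A_{i'j'}-\hat B_{\mathcal B})^2,\qquad
\hat Z_{ij}=\frac{A_{ij}-\hat B_{\mathcal B}}{\hat S_{\mathcal B}},
\end{equation}
with $0/0=0$. The test statistic and its counterpart for the noise are
\[
T=\frac{\op{\hat Z}^2-a}{b},\qquad T^*=\frac{\op{Z}^2-a}{b},
\]
where $a=(\sqrt n+\sqrt p)^2$ and $b=(\sqrt n+\sqrt p)(n^{-1/2}+p^{-1/2})^{1/3}$.
Thus $a$ is of order $m$, and $b$ is of order $m^{1/3}$.

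We quote one result from random matrix theory \cite[Corollary 1.2]{Pillai2014}.
If $Z$ has independent real entries with mean zero and variance one, and (i) and
(ii) hold, then
\begin{equation}\label{eq:TW}
T^*\rightsquigarrow TW_1,
\end{equation}
that is, $T^*$ converges in law to the Tracy-Widom distribution with index $1$.
The following is the main theorem of Watanabe and Suzuki \cite[Theorem 4.1]{WS}.

\begin{theorem}[Realizable case]\label{th:realizable}
Under assumptions (i)--(iv), if $(K_0,H_0)=(K,H)$, then $T\rightsquigarrow TW_1$.
\end{theorem}

\begin{proof}
We first take the null labels to be deterministic. Let $\kappa\ge1$ be an upper
bound for all $\E Z_{ij}^4$, and set
\[
\eta=\kappa^{1/4}m^{-1/8}.
\]
By (i), we may take $\kappa$ constant; we keep track of it only for use in Section
\ref{sec:discussion}. From \eqref{eq:TW}, we have the rough estimate
\begin{equation}\label{eq:edge}
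\op{Z}=\sqrt a+O_p(1).
\end{equation}
Let $\tilde Z$ be given by \eqref{eq:hatZ} with the null blocks in place of the
estimated ones. We show in three steps that
\begin{equation}\label{eq:goal}
\op{\tilde Z}-\op{Z}=O_p(\eta^{3/2}).
\end{equation}

\medskip\noindent\textit{Step 1: the standard deviations.}
Let $\bm u_k\in\mathbb R^n$ and $\bm v_h\in\mathbb R^p$ be the indicator vectors of
the null row and column clusters, scaled to unit length. Define
\[
c_{kh}=\bm u_k^\top Z\bm v_h,\qquad
Q=\sum_{k,h}c_{kh}\bm u_k\bm v_h^\top,\qquad Y=Z-Q.
\]
Since $\E c_{kh}^2=1$, we have $\op{Q}\le\sum_{k,h}|c_{kh}|=O_p(1)$. On each null
block, $Q$ equals the average of $Z$ over that block. Hence, with a superscript
denoting the null block, $\tilde Z^{(k,h)}=Y^{(k,h)}/s_{kh}$, where
\[
s_{kh}^2=\frac{\fro{Z^{(k,h)}}^2-c_{kh}^2}{n_kp_h}
=1+O_p\Bigl(\frac{\sqrt\kappa}{m}\Bigr)
\]
by Chebyshev's inequality and (iii). Each block of $Y$ has operator norm at most
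$\op{Y}=O_p(\sqrt m)$, so
\begin{equation}\label{eq:scale}
\op{\tilde Z-Y}\le\sum_{k,h}|s_{kh}^{-1}-1|\,\op{Y}
=O_p\bigl(\sqrt{\kappa/m}\bigr)=O_p(\eta^4).
\end{equation}

\medskip\noindent\textit{Step 2: the leading singular vectors.}
Let $M$ be either $Z$ or $Y$, and let $\bm x,\bm y$ be unit left and right singular
vectors for its largest singular value. Since $\op{M-Z}=O_p(1)$,
\eqref{eq:edge} shows that the vector
\[
(Z^\top Z-aI)\bm y=(Z^\top Z-M^\top M)\bm y+(\op{M}^2-a)\bm y
\]
has norm $O_p(\sqrt m)$. Therefore, if we set
\begin{equation}\label{eq:G}
W=\frac1nZ^\top Z,\qquad z=\frac an+\mathrm i\eta,\qquad G=(W-zI)^{-1},
\end{equation}
then $\|(W-zI)\bm y\|\le\eta+O_p(m^{-1/2})=O_p(\eta)$. Lemma \ref{lm:resolvent} in
Appendix \ref{sec:resolvent} states that $\E\|G\bm v_h\|^2=O(\eta^{-1/2})$. As
$G=G^\top$, the Cauchy-Schwarz and Markov inequalities give
\[
|\bm v_h^\top\bm y|=|(G\bm v_h)^\top(W-zI)\bm y|
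\le\|G\bm v_h\|\,\|(W-zI)\bm y\|=O_p(\eta^{3/4}).
\]
No independence between $\bm y$ and $G$ is needed here. The same argument for
$Z^\top$ and $M^\top$ gives $|\bm u_k^\top\bm x|=O_p(\eta^{3/4})$. Consequently,
\begin{equation}\label{eq:xQy}
|\bm x^\top Q\bm y|\le\sum_{k,h}|c_{kh}|\,|\bm u_k^\top\bm x|\,|\bm v_h^\top\bm y|
=O_p(\eta^{3/2}).
\end{equation}

\medskip\noindent\textit{Step 3: the means.}
For $M=Y$, we have $\op{Y}=\bm x^\top(Z-Q)\bm y\le\op{Z}+|\bm x^\top Q\bm y|$.
For $M=Z$, we have $\op{Z}=\bm x^\top(Y+Q)\bm y\le\op{Y}+|\bm x^\top Q\bm y|$.
Together with \eqref{eq:xQy} and \eqref{eq:scale}, these prove \eqref{eq:goal}.

\medskip
By (iv), $\hat Z=\tilde Z$ with probability tending to one. Thus
\begin{equation}\label{eq:rate}
T-T^*=\frac{\op{\hat Z}+\op{Z}}{b}\bigl(\op{\hat Z}-\op{Z}\bigr)
=O_p(m^{1/6}\eta^{3/2})=O_p(\kappa^{3/8}m^{-1/48}),
\end{equation}
and the theorem follows from \eqref{eq:TW} and Slutsky's theorem.

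For random labels, \eqref{eq:TW} holds conditionally along every sequence of
labelings, hence uniformly over labelings, and hence unconditionally. The moment
bounds used above hold conditionally, with constants that do not depend on the
labels. The same proof therefore applies.
\end{proof}

For completeness, we also derive the growth of $T$ under the alternative
\cite[Theorems 4.2 and 4.3]{WS}, using the pigeonhole argument of
\cite{Lei2016,WS}. The proof of the lower bound in \cite{WS} requires a positive
gap between block means. We state a weaker form of this condition explicitly.

\begin{theorem}[Unrealizable case]
Assume (i)--(iii), and let $B$, $S$, $K_0$, and $H_0$ be fixed. For any clustering
algorithm, $T=O_p(m^{5/3})$. If $K_0<K$ and the rows of $B$ are distinct, or if
$H_0<H$ and the columns of $B$ are distinct, then $T=\Omega_p(m^{5/3})$.
\end{theorem}

\begin{proof}
The upper bound follows from $\op{\hat Z}^2\le\fro{\hat Z}^2\le np$.

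For the lower bound, consider the first case; the second is symmetric. Every null
row cluster has at least $n_{\min}/K_0$ rows in one estimated cluster. Since
$K_0<K$, two null clusters $k\ne k'$ have such row sets $I,I'$ in the same
estimated cluster. Choose $h$ with $|B_{kh}-B_{k'h}|\ge\delta$, where $\delta$ is
the smallest positive difference between entries of $B$. Choose also a set $J$ of
at least $p_{\min}/H_0$ columns of null cluster $h$ that lie in one estimated
cluster. Then $(I\cup I')\times J$ lies in one estimated block $\mathcal B$. After
exchanging $(k,I)$ and $(k',I')$ if necessary,
$|B_{kh}-\hat B_{\mathcal B}|\ge\delta/2$. Restriction to $I\times J$ gives
\[
\hat S_{\mathcal B}\op{\hat Z}\ge\frac\delta2\sqrt{|I||J|}-S_{kh}\op{Z}=\Omega_p(m).
\]
Also $\hat S_{\mathcal B}^2\le\fro{A}^2/(|I||J|)=O_p(1)$. Hence
$\op{\hat Z}^2=\Omega_p(m^2)$, which proves the claim.
\end{proof}

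\section{Discussion}
\label{sec:discussion}

In this section, we examine the quoted result, the moment condition, and the rate
in \eqref{eq:rate}.

\paragraph{The quoted result.}
The limit \eqref{eq:TW} is a deep theorem, whose proof in \cite{Pillai2014} uses a
local law. We use only its statement, which says nothing about estimated
parameters or singular vectors. Its content cannot be avoided, because Theorem
\ref{th:realizable} with $K=H=1$ implies it. Indeed, in that case
$Z=s_{11}\tilde Z+Q$, so the convergence of $T$ gives \eqref{eq:edge}, and then
\eqref{eq:rate} gives \eqref{eq:TW}.

\paragraph{The moment condition.}
Ding and Yang \cite[Theorem 2.7 and Remark 2.8]{Ding2018} proved \eqref{eq:TW} under
(ii) when the $Z_{ij}$ are i.i.d.\ copies of a fixed variable $\xi$ with mean zero,
variance one, and
\begin{equation}\label{eq:DY}
\lim_{s\to\infty}s^4\Pr(|\xi|\ge s)=0.
\end{equation}
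The extension of the test to this setting was left open in \cite[Section 6]{WS},
for lack of a delocalization theorem. It now follows by a standard truncation.

\begin{theorem}
Theorem \ref{th:realizable} remains true if (i) is replaced by the assumption that
the $Z_{ij}$ are i.i.d.\ copies of such a variable $\xi$.
\end{theorem}

\begin{proof}
Let $\mu$ and $\rho^2$ be the mean and variance of
$\xi\mathbf 1\{|\xi|\le\sqrt m\}$, and put
$Z^\circ_{ij}=(Z_{ij}\mathbf 1\{|Z_{ij}|\le\sqrt m\}-\mu)/\rho$. Integrating the tail
bound \eqref{eq:DY} gives $\mu=O(m^{-3/2})$, $\rho=1+O(m^{-1})$, and
$\E(Z^\circ_{ij})^4=O(\log m)$. With probability at least
$1-np\Pr(|\xi|>\sqrt m)\to1$, we have $Z_{ij}=\mu+\rho Z^\circ_{ij}$ for all $i,j$.
On this event, $Z$ and $Z^\circ$ have the same block-wise standardization
$\tilde Z$, and
\[
\op{Z-Z^\circ}\le|1-\rho^{-1}|\op{Z}+\rho^{-1}|\mu|\sqrt{np}=O_p(m^{-1/2}).
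\]
In particular, $Z^\circ$ satisfies \eqref{eq:edge}. Steps 1--3 apply to $Z^\circ$
with $\kappa=O(\log m)$. Hence \eqref{eq:goal} and \eqref{eq:rate} hold with this
$\kappa$, and $T-T^*=o_p(1)$.
\end{proof}

\paragraph{The rate.}
The bound \eqref{eq:rate} is weaker than the intermediate estimate
$T-T^*=O_p(m^{-1/21+\epsilon})$ in \cite{WS}, because it uses only four moments.
Under (i), one change in Appendix \ref{sec:resolvent} gives a better bound than
both. With bounded eighth moments, we have
$\|\bm\xi^\top N\bm\xi-\tr N\|_{L^4}=O(\fro{N})$ in \eqref{eq:moments}
\cite[Lemma B.26]{BS2010}. By \eqref{eq:rankone}, replacing one row changes $\tr G$
by at most $2/\eta$, so the bounded differences inequality
\cite[Theorem 6.2]{BLM2013} gives $\|\tr G-\E\tr G\|_{L^4}=O(\sqrt n/\eta)$. Thus
\eqref{eq:q} holds in $L^4$, and $\|\varepsilon_i\|_{L^2}=O(1/(m\eta))$. Since
\[
\sum_i|\bm r_i^\top G\bm v|^2=\eta^{-1}\im(z\,\bm v^\top G\bm v)\le|z|\eta^{-2},
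\]
the Cauchy-Schwarz inequality bounds the right side of \eqref{eq:identity} by
$O(m^{-1/2}\eta^{-2})$. This is $O(\eta)$ for $\eta=m^{-1/6}$. With this choice of
$\eta$, the error $O_p(m^{-1/2})$ of Step 1 is still negligible, and Steps 2 and 3
give $T-T^*=O_p(m^{-1/12})$.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the Tracy-Widom limit of the goodness-of-fit statistic for LBMs
under its original assumptions. To control the effect of estimating the block
parameters, it is enough to know $\op{Z}$ up to $O_p(1)$ and the expected resolvent
at one point. This replaces the appeals to rigidity and isotropic delocalization,
and it also covers i.i.d.\ standardized noise under the condition of Ding and
Yang.

\begin{appendices}
\section{Proof of $\E\|G\bm v\|^2=O(\eta^{-1/2})$}
\label{sec:resolvent}
\renewcommand{\thelemma}{\Alph{section}\arabic{lemma}}

We use two elementary tools. First, let $\bm\xi$ have independent real entries with
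mean zero, variance one, and fourth moments at most $\kappa$. For a deterministic
complex vector $\bm c$ and a deterministic complex matrix $N=N^\top$, expanding the
powers gives
\begin{equation}\label{eq:moments}
\E|\bm c^\top\bm\xi|^4\le3\kappa\|\bm c\|^4,\qquad
\E|\bm\xi^\top N\bm\xi-\tr N|^2\le2\kappa\fro{N}^2.
\end{equation}
Second, we use the Efron-Stein inequality \cite[Theorem 3.1]{BLM2013}. If
$F,F_1,\dots,F_n$ are square-integrable functions of $n$ independent random
vectors, and $F_i$ does not depend on the $i$th vector, then
$\E|F-\E F|^2\le\sum_i\E|F-F_i|^2$.

\begin{lemma}\label{lm:resolvent}
Assume (ii). Let $Z$ have independent real entries with mean zero, variance one,
and fourth moments at most $\kappa$, where $\eta=\kappa^{1/4}m^{-1/8}\to0$. Define
$G$ by \eqref{eq:G}. Then $\E\|G\bm v\|^2=O(\eta^{-1/2})$, uniformly over
deterministic unit vectors $\bm v\in\mathbb R^p$ and over the laws of the entries.
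\end{lemma}

\begin{proof}
Put $\phi=p/n$, so that $z=(1+\sqrt\phi)^2+\mathrm i\eta$, and define
\[
f(\bm v)=\E\,\bm v^\top G\bm v,\qquad \tau=\frac1n\E\tr G.
\]
For $\lambda\ge0$, we have
\begin{equation}\label{eq:im}
\im\frac1{\lambda-z}=\frac{\eta}{|\lambda-z|^2},\qquad
\im\frac z{\lambda-z}=\frac{\lambda\eta}{|\lambda-z|^2}\ge0.
\end{equation}
The first identity and the spectral theorem give
$\eta\,\E\|G\bm v\|^2=\im f(\bm v)$. We must therefore show that
$\im f(\bm v)=O(\sqrt\eta)$.

\medskip\noindent\textit{Removing one row.}
Let $\bm r_i^\top$ be the $i$th row of $Z/\sqrt n$, so that
$W=\sum_i\bm r_i\bm r_i^\top$. Set $G_i=(W-\bm r_i\bm r_i^\top-zI)^{-1}$ and
$q_i=\bm r_i^\top G_i\bm r_i$. The matrix $G_i$ is symmetric and independent of
$\bm r_i$, and $\op{G_i}\le1/\eta$. The resolvent identity gives
\begin{equation}\label{eq:resid}
G_i-G=G_i\bm r_i\bm r_i^\top G,\qquad\text{and hence}\qquad
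\bm r_i^\top G_i=(1+q_i)\,\bm r_i^\top G.
\end{equation}
By \eqref{eq:im}, we have $|1+q_i|\ge\im q_i=\eta\|G_i\bm r_i\|^2$ and
$|z||1+q_i|\ge\im(z+zq_i)\ge\eta$. Therefore,
\begin{equation}\label{eq:rankone}
|\tr G_i-\tr G|=\frac{|\bm r_i^\top G_i^2\bm r_i|}{|1+q_i|}\le\frac1\eta,\qquad
|\bm r_i^\top G\bm v|\le\frac{|z|}\eta\,|\bm r_i^\top G_i\bm v|.
\end{equation}
Now compare $q_i$ successively with $n^{-1}\tr G_i$, $n^{-1}\tr G$, and $\tau$. The
first difference is bounded by \eqref{eq:moments} conditionally on $G_i$, the
second by \eqref{eq:rankone}, and the third by \eqref{eq:rankone} and the
Efron-Stein inequality. We obtain
\begin{equation}\label{eq:q}
\|q_i-\tau\|_{L^2}\le\frac{\sqrt{2\kappa p}+1+\sqrt n}{n\eta}
=O\Bigl(\frac{\sqrt\kappa}{\sqrt m\,\eta}\Bigr).
\end{equation}

\medskip\noindent\textit{An equation for $f(\bm v)$.}
By \eqref{eq:resid}, independence, and $\E\,\bm r_i\bm r_i^\top=I/n$,
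\[
\E\bigl[(1+q_i)(\bm v^\top\bm r_i)(\bm r_i^\top G\bm v)\bigr]
=\frac1n\E\,\bm v^\top G_i\bm v
=\frac1nf(\bm v)+\frac1n\E\bigl[(\bm v^\top G_i\bm r_i)(\bm r_i^\top G\bm v)\bigr].
\]
Write $1+q_i=(1+\tau)+(q_i-\tau)$, sum over $i$, and use $WG=I+zG$. This yields
\begin{equation}\label{eq:identity}
f(\bm v)-(1+\tau)\bigl(1+zf(\bm v)\bigr)
=\sum_{i=1}^n\E\bigl[\varepsilon_i\,\bm r_i^\top G\bm v\bigr],\qquad
\varepsilon_i=(q_i-\tau)\,\bm v^\top\bm r_i-\frac1n\bm v^\top G_i\bm r_i.
\end{equation}
From \eqref{eq:moments}, \eqref{eq:rankone}, \eqref{eq:q}, and H\"older's inequality,
\[
\|\varepsilon_i\|_{L^{4/3}}=O\Bigl(\frac{\kappa^{3/4}}{m\eta}\Bigr),\qquad
\|\bm r_i^\top G\bm v\|_{L^4}=O\Bigl(\frac{\kappa^{1/4}}{\sqrt m\,\eta^2}\Bigr).
\]
The sum in \eqref{eq:identity} is thus $O(\kappa m^{-1/2}\eta^{-3})$, which is
$O(\eta)$ by the choice of $\eta$. With $w=1-z(1+\tau)$, we have shown that,
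uniformly in $\bm v$,
\begin{equation}\label{eq:self}
wf(\bm v)=1+\tau+O(\eta).
\end{equation}

\medskip\noindent\textit{A perfect square.}
Sum \eqref{eq:self} over the standard basis of $\mathbb R^p$ and divide by $n$. This
gives $\phi(1+\tau)-w\tau=O(\eta)$. Multiply by $z$, and substitute
$z(1+\tau)=1-w$ and $z\tau=1-w-z$. Since $z-1-\phi=2\sqrt\phi+\mathrm i\eta$, the
result is
\[
w^2+(z-1-\phi)w+\phi=(w+\sqrt\phi)^2+\mathrm i\eta w=O(\eta).
\]
Hence $d=|w+\sqrt\phi|$ satisfies $d^2\le\eta d+O(\eta)$, so
$w=-\sqrt\phi+O(\sqrt\eta)$. In particular, $w$ is bounded away from zero for large
$m$, and \eqref{eq:self} gives
\[
f(\bm v)=\frac{1-w}{zw}+O(\eta)=-\frac1{\sqrt\phi+\phi}+O(\sqrt\eta).
\]
The main term is real, so $\im f(\bm v)=O(\sqrt\eta)$, as required.
\end{proof}
\end{appendices}

\end{document}
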